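# Bayes-Optimal Foraging in the Infinite Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite grid task of Guez, Silver and Dayan tests whether a Bayesian agent can exploit a structured prior. Cell $(i,j)$ holds a consumable reward with probability $p_iq_j$, where the column and row parameters are unknown. We determine the Bayes-optimal value of this task asymptotically. Over $T$ steps, the optimal agent goes unrewarded on a fraction $(C+o(1))(\log\log T/\log T)^a$ of its steps, for explicit $a$ and $C$. The same law holds under discounting and extends to every higher dimension. A simple linear-time policy comes arbitrarily close to $C$. Knowing all the latent parameters does not improve $C$, whereas knowing the reward locations improves the exponent $a$. In the plane, any agent that settles in one narrow corridor is worse by a constant factor, at least $\sqrt3$ for the original prior.

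## 1 Introduction

Bayes-adaptive planning is most attractive when the prior is structured, so that an observation in one state is informative about many others. Guez, Silver and Dayan [1] demonstrated their BAMCP planner on such a prior: an infinite grid whose rewards are correlated along rows and columns and disappear once collected. They described agents that exploit dense blocks or follow good rows, and they noted that the Bayes-optimal strategy is unknown.

We ask how much a patient Bayes-optimal agent earns in this grid, and how much of its shortfall is caused by having to learn. It is tempting to treat rows and columns as bandit arms. Under the main prior of [1], following even a perfect line earns at most $2/3$ per step.

We show that the optimal reward per step tends to $1$, but only logarithmically, and we find the exact leading term of the shortfall. The shortfall is governed by the cost of travel between good regions. To first order, learning the parameters costs nothing, because the agent can survey each row once and then use it in many distant strips of good columns. We prove that no single strip suffices.

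The analysis covers product priors on $\mathbb Z^d$ for every $d\ge2$. In higher dimensions the strips become tubes, and the cross-sections that attain the optimal constant can have gaps at several scales.

## 2 Bayesian RL in the Infinite Grid

The task of [1] is the case $d=2$ of the following model, with axis 1 indexing columns and axis 2 indexing rows. Each axis $s\in\{1,\dots,d\}$ and index $i\in\mathbb Z$ has a latent parameter $p_{s,i}\in[0,1]$. The parameters are independent, and identically distributed along each axis. We call $x_{s,i}=1-p_{s,i}$ the *deficit* and write $x_s$ for a generic deficit on axis $s$. We assume that
$$F_s(u):=P(x_s\le u)\sim c_su^{\beta_s}\qquad(u\downarrow0),\tag{1}$$
with $c_s,\beta_s>0$, and we put $m_s=Ex_s\in(0,1)$. A $\mathrm{Beta}(\alpha_s,\beta_s)$ prior on $p_{s,i}$ satisfies (1), with $c_s=1/(\beta_s\mathrm B(\alpha_s,\beta_s))$ and $m_s=\beta_s/(\alpha_s+\beta_s)$.

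Given the parameters, each cell $z$ is independently *full* with probability $\mu_z=\prod_sp_{s,z_s}$, and *empty* otherwise. The agent starts at the origin, which counts as visited, and moves to a neighbouring cell at every step. Its reward $r_t$ is $1$ if step $t$ is the first visit to a full cell, and $0$ otherwise. Its *loss* is $L_t=t-\sum_{u\le t}r_u$.

We compare three agents, all of which know the prior:

- The **Bayes** agent sees only its own rewards, and so faces a Bayes-adaptive MDP [3].
- The **latent** agent is also told every $p_{s,i}$.
- The **full** agent is further told which cells are full, so it knows the true MDP.

For each agent, optimising over its policies defines
$$\Lambda_T=\inf\frac{EL_T}{T},\qquad V_\gamma=\sup E\sum_{t\ge1}\gamma^{t-1}r_t .$$

## 3 The Survey-and-Sweep algorithm

### 3.1 Algorithm Description

We begin with an informal calculation in the plane. Suppose that the agent has found $N$ adjacent columns with negligible deficits. It travels along this strip, losing $m_2$ per row on average, and sweeps across it whenever the row's deficit is below $\lambda$. Its loss per step is about $\lambda$ when
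$$N\,E(\lambda-x_2)_+=m_2.\tag{2}$$
The widest strip within reach has $\lambda^{\beta_1N}\approx1/T$. These two relations determine $\lambda$.

In higher dimensions, a sweep of the tube's cross-section moves along its $r$-th axis only about once in $(\log T)^{r-1}$ steps. The agent can therefore afford gaps of length nearly $\lambda(\log T)^{r-1}$ on that axis. Allowing these gaps makes larger cross-sections available.

This motivates the following definitions. Put
$$K=\log T,\qquad \kappa=\frac{K}{\log K},\qquad \beta=\min_s\beta_s,\qquad a=\frac{d-1}{1+\beta},$$
$$b_{s,r}=a\beta_s-(r-1-a)_+\qquad(1\le r\le d-1).$$
Note that $K^\kappa=T$. Also, $b_{s,r}$ is nonincreasing in $r$ and at least $\min(a\beta,1)>0$. Define
$$N_s=\frac{\kappa^{d-1}}{\min_\sigma\prod_{r=1}^{d-1}b_{\sigma(r),r}},\qquad 
\lambda_T=\min_{s:\,\beta_s=\beta}\left(\frac{(1+\beta)\,m_s}{c_sN_s}\right)^{1/(1+\beta)},\tag{3}$$
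where $\sigma$ ranges over the orderings of the axes other than $s$. Thus $\lambda=\lambda_T$ is a constant multiple of $\kappa^{-a}$.

### 3.2 Surveying, Selecting and Sweeping

Renumber the axes so that $s=d$ and the identity ordering attain the minima in (3). A *layer* is a set of cells with the same last coordinate. Fix $\eta\in(0,1/4)$ and put
$$M=\lceil T^{1-\eta}\rceil,\quad n_0=\lceil K^{3d}\rceil,\quad k_r=\left\lfloor\frac{(1-3\eta)\kappa}{b_{r,r}+2\eta}\right\rfloor,\quad g_r=\lceil K^{r-1-a-\eta}\rceil\quad(r<d).$$

> **Algorithm 1: Survey-and-Sweep**
>
> 1. **Survey.** For each axis $s$, visit all cells with $z_s\in[1,M]$ and all other coordinates in $[-n_0,-1]$. Let $\bar R_{s,i}$ be the fraction of those with $z_s=i$ that were full. Set $\hat x_{s,i}=1-\bar R_{s,i}/\prod_{s'\ne s}(1-m_{s'})$.
> 2. **Select.** On each axis $r<d$, cut $[1,M]$ into blocks, each made of $k_r$ slots of $g_r$ consecutive indices. If every slot of a block contains an index with $\hat x_{r,i}\le2\eta\lambda$, pick one per slot to form a *comb*. Take combs from $\lceil T^\eta\rceil$ blocks on axis 1, and one comb on each other axis $r<d$. Their products are $\lceil T^\eta\rceil$ disjoint cross-sections, each with $N=\prod_rk_r$ points. If there are too few combs, act arbitrarily.
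> 3. **Sweep.** Let $J=\{j\in[1,M]:\hat x_{d,j}\le\lambda\}$. Take the cross-sections in their order along axis 1. For each, make one *pass* through layers $1,\dots,M$, alternately upwards and downwards. In each layer of $J$, traverse the cross-section from one end of its snake order to the other. Go straight through the other layers.

The *snake order* is the usual back-and-forth ordering of a product set, with axis 1 changing fastest. Consecutive points differ in one coordinate, where they take neighbouring elements of the comb. In the plane $g_1=1$, so each cross-section is a set of adjacent columns. The algorithm uses $O(T)$ arithmetic operations.

### 3.3 Theoretical properties

Write $H=1/(1-\gamma)$. All proofs are in the supplementary material.

**Theorem 1.** *Under (1), as $T\to\infty$ and $\gamma\to1$ respectively,*
$$\Lambda_T^{\rm Bayes}\sim\Lambda_T^{\rm latent}\sim\lambda_T,\qquad 1-(1-\gamma)V_\gamma^{\rm Bayes}\sim1-(1-\gamma)V_\gamma^{\rm latent}\sim\lambda_H .$$
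*Survey-and-Sweep attains these losses within a factor $1+O(\eta)$. In the discounted case it is run with $T=\lceil2dH\log\log H\rceil$.*

The latent parameters are therefore worthless to first order. The reward locations are not.

**Theorem 2.** *There is $a'>a$ such that $\Lambda_T^{\rm full}=O((\log T)^{-a'})$ and $1-(1-\gamma)V_\gamma^{\rm full}=O((\log H)^{-a'})$. Consequently, the optimal Bayesian regret is $V_\gamma^{\rm full}-V_\gamma^{\rm Bayes}\sim H\lambda_H$.*

The last result explains why the algorithm uses many strips. Let $d=2$, fix $D>0$, and call a set of at most $(\log T)^D$ consecutive columns a *corridor*.

**Theorem 3.** *Consider policies of the Bayes agent along a sequence of horizons $T\to\infty$. Suppose that the expected fraction of steps spent in the most visited corridor tends to $1$. Then*
$$\liminf\frac{EL_T}{T\lambda_T}\ge m_2^{-1/(1+\beta)}>1,$$
*and the ratio tends to infinity if $\beta_2>\beta$. The symmetric statement holds for corridors of rows.*

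By Theorems 1 and 3, the expected share of time that a Bayes-optimal $T$-step policy spends in its most visited corridor stays bounded away from $1$ as $T\to\infty$.

## 4 Related Work

The grid task is studied experimentally in [1] and in its extended version [2]. We know of no earlier analysis of its optimal value.

The closest theory concerns infinite-armed bandits, introduced by Berry et al. [4]. Their optimal loss per step is of order $T^{-1/(1+\beta)}$, and the sharp constant is attained in [5, 6]. Equation (2) is the threshold equation of Chan and Hu [6, Lemma 1], with the strip width as the horizon and $m_2$ as the cost of a new arm. Similar thresholds are classical in foraging theory [7]. The proof of Theorem 3 adapts the observation from [4–6] that testing an arm costs one failure. In those models an arm is never exhausted and there is no geometry. Here the main task is to show that no lattice walk beats the tubes, and to find their best size and shape.

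Rank-one bandits [8, 9] also have means $p_iq_j$, but any cell may be sampled repeatedly at no travel cost.

Greedy lattice animals and paths [10] and maximum-reward motion [11] concern independent weights. Directed last-passage percolation has been studied with row-dependent weight distributions by Lin and Seppäläinen [12]. Bakhtin et al. [13] study it with a product of a spatial potential and random signs in time. Their paths also seek rare favourable locations, with exponents set by the tail of the distribution. These directed models have no learning and no travel back through earlier layers.

Our width calculation extends the familiar estimate for long runs in independent sequences [14]. Theorem 2 uses a Peierls count and planar duality [15].

## 5 Examples

### 5.1 The Original Priors

For Beta priors in the plane, (3) simplifies to
$$\lambda_T=\min_{s:\,\beta_s=\beta}\left(\beta_1\beta_2\,\mathrm B(\alpha_s,\beta_s+1)\,\frac{\log\log T}{\log T}\right)^{1/(1+\beta)} .$$
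The table evaluates this for the three generative models of [1]. Its last column is the lower bound from Theorem 3, valid for corridors of either orientation.

| Columns | Rows | Direction of strips | $\lambda_T$ | Factor lost by settling |
|---|---|---|---|---|
| Beta(1, 2) | Beta(2, 1) | vertical | $(3\kappa)^{-1/2}$ | $\ge\sqrt3$ |
| Beta(½, ½) | Beta(½, ½) | either | $(\pi/(8\kappa))^{2/3}$ | $\ge2^{2/3}$ |
| Beta(½, ½) | Beta(1, 3) | horizontal | $(3\pi/(4\kappa))^{2/3}$ | $\ge2^{2/3}$ |

### 5.2 Higher-Dimensional Grids

Take uniform priors. For $d=3$ the cross-sections are solid and $\lambda_T=1/\kappa$. For $d=4$ we have $(b_{s,1},b_{s,2},b_{s,3})=(\tfrac32,\tfrac32,1)$ and $\lambda_T=\tfrac32\kappa^{-3/2}$. The third comb then has gaps of length nearly $\sqrt{\log T}$. In general, gaps affect the constant in (3) exactly when $\beta(d-2)>1$.

## 6 Future Work

Our results are asymptotic, and $\kappa$ grows very slowly. They give no numerical prediction at the discount $\gamma=0.97$ used in [1], and they do not identify the exact optimal policy at any fixed discount. We also leave open the true exponent of the full agent and whether the factor in Theorem 3 is attained.

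## 7 Conclusion

We found the leading term of the Bayes-optimal loss in the infinite grid, in every dimension $d\ge2$, together with a simple policy that approaches it. Travel and consumption make the loss decay only logarithmically. The correlations in the prior make learning free to first order, provided that the agent carries what it learns between distant parts of the grid.

## References

[1] A. Guez, D. Silver, P. Dayan. Efficient Bayes-adaptive reinforcement learning using sample-based search. *NIPS*, 2012. arXiv:1205.3109.

[2] A. Guez, D. Silver, P. Dayan. Scalable and efficient Bayes-adaptive reinforcement learning based on Monte-Carlo tree search. *JAIR* 48:841–883, 2013.

[3] M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

[4] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.* 25, 1997.

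[5] T. Bonald, A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NIPS*, 2013.

[6] H. P. Chan, S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

[7] D. Stephens, J. Krebs. *Foraging Theory*. Princeton University Press, 1986.

[8] S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. Stochastic rank-1 bandits. arXiv:1608.03023.

[9] C. Trinh, E. Kaufmann, C. Vernade, R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. arXiv:1912.03074.

[10] A. Gandolfi, H. Kesten. Greedy lattice animals II: linear growth. *Ann. Appl. Probab.* 4:76–107, 1994.

[11] F. Ma, S. Karaman. On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle. arXiv:1704.02075.

[12] H. Lin, T. Seppäläinen. Properties of the limit shape for some last passage growth models in random environments. arXiv:1009.4967.

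[13] Y. Bakhtin, K. Khanin, A. Mészáros, J. Voltz. Last passage percolation in a product-type random environment. arXiv:2310.08379.

[14] P. Erdős, A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[15] B. Bollobás, O. Riordan. *Percolation*. Cambridge University Press, 2006.

---

# Supplementary Material

Throughout, $T$ is large, while the priors, $d$ and the auxiliary constants are fixed. Intervals are sets of consecutive integers. We repeatedly use $\lambda=K^{-a+o(1)}$, $a<d-1$, and
$$\max_sx_{s,z_s}\le1-\mu_z\le\sum_sx_{s,z_s}.$$
Integrating (1) gives, as $u\downarrow0$,
$$E(u-x_s)_+\sim\frac{c_su^{1+\beta_s}}{1+\beta_s},\qquad E[x_s;x_s\le u]\sim\frac{\beta_sc_su^{1+\beta_s}}{1+\beta_s}.\tag{4}$$
With (3), this shows that for every axis $s$ and fixed $\theta>0$,
$$N_s\,E(\theta\lambda-x_s)_+\le\theta^{1+\beta}m_s+o(1).\tag{5}$$
The left side of (5) tends to $0$ if $\beta_s>\beta$.

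## Proof of Theorem 1 and comments

We first bound how closely good indices can cluster. We then deduce a lower bound for every walk, and finally analyse the algorithm.

Put $\tau=\lambda\log K$ and $\rho_r=\tau K^{r-1}$ for $1\le r\le d-1$, and fix an integer $w\ge2$. On axis $s$, and within an interval $I$, we use the following terms.

- An index is *good* if its deficit is at most $\tau$.
- The *gap* between successive good indices is the sum of the deficits strictly between them.
- An *$r$-cluster* is a maximal chain of successive good indices of $I$ whose gaps are all at most $\rho_r$. It is *large* if it has at least $w$ elements. Clusters grow with $r$.
- The *level* of a good index is the least $r\le d-1$ for which its $r$-cluster is large. If there is no such $r$, its level is $d$.
- An index of level $r<d$ has *weight* $b_{s,r}$, and $W_s(I)$ is the sum of these weights over $I$.

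**Lemma 1.** *Fix $\eta,D>0$. For every sufficiently large fixed $w$, with probability $1-o(1)$, we have $W_s(I)\le(1+\eta)\kappa$ for all axes $s$ and all intervals $I\subset[-T,T]$ with $|I|\le K^D$.*

*Proof.* Let $b_-$ and $b_+$ be the least and greatest of the $b_{s,r}$. Choose $\delta\in(0,1)$ with $(1-\delta)^2(1+\eta)>1$. Take $w$ so large that $db_+/(wb_-)\le\delta$ and $2D/(w-1)<\delta b_-$.

Fix $s$ and $I$, and put $n=\lfloor K^D\rfloor$. List the good indices from the left end of $I$ onwards, continuing beyond $I$. Their gaps $\Gamma_1,\Gamma_2,\dots$ are i.i.d., and those inside $I$ are among the first $n$. Let $S_g$ be a sum of $g$ independent deficits. Then
$$P(\Gamma_1\le\rho_r)\le F_s(\tau)\sum_{g\ge0}P(S_g\le\rho_r)\le F_s(\tau)\frac{1+\rho_r}{m_s}=K^{-b_{s,r}+o(1)}.\tag{6}$$
The second inequality is Wald's identity at the first passage of $S_g$ above $\rho_r$.

Let $G\subset\{1,\dots,n\}$ index the gaps inside large $(d-1)$-clusters. Label each $v\in G$ with the least $r_v$ such that $\Gamma_v\le\rho_{r_v}$, and set $W'=\sum_{v\in G}b_{s,r_v}$.

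Consider an index of level $r<d$. Unless it is the first element of its $r$-cluster, the gap preceding it belongs to $G$ and has label at most $r$. That gap contributes at least $b_{s,r}$ to $W'$. There are at most $W_s(I)/b_-$ indices of level below $d$, so for each $r$ there are at most $W_s(I)/(wb_-)$ large $r$-clusters. Discarding their first elements gives $W'\ge(1-\delta)W_s(I)$.

It therefore suffices to bound the probability that $W'\ge W_0:=(1-\delta)(1+\eta)\kappa$. If $|G|=q$, then $G$ is a union of at most $q/(w-1)$ intervals. There are at most $(n+1)^{2q/(w-1)}d^q$ such labelled sets. Each one with $W'\ge W_0$ also has $W'\ge b_-q$, and hence $W'\ge(1-\delta)W_0+\delta b_-q$. By (6), it occurs with probability at most $K^{-W'+o(1)q}$. The total probability for a given $q$ is thus at most
$$K^{-(1-\delta)W_0}\,K^{(2D/(w-1)-\delta b_-+o(1))q}\le T^{-(1-\delta)^2(1+\eta)}.$$
Summing over $q\le n$, the axes and the $O(Tn)$ intervals proves the lemma. ∎

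Define the *mean loss* $\ell_t$ of a step to be $1$ for a revisit and $1-\mu_z$ for a first visit to $z$. In both cases $\ell_t\ge\max_sx_{s,z_s}$. For the Bayes and latent agents, conditioning on the parameters and the past gives $EL_T=E\sum_{t\le T}\ell_t$.

**Lemma 2.** *Fix $\eta>0$ and put $\lambda'=\lambda/(1+\eta)^d$. With probability $1-o(1)$, all $T$-step walks from the origin satisfy $\sum_{t\le T}\ell_t\ge(1-o(1))\lambda'T$, uniformly.*

*Proof.* Put $N_s'=(1+\eta)^{d-1}N_s$ and
$$Y_{s,j}=N_s'(\lambda'-x_{s,j})_+-x_{s,j}\mathbf 1[x_{s,j}>\tau].$$
By (5), $EY_{s,j}\le m_s/(1+\eta)-m_s+o(1)<0$. The range of $Y_{s,j}$ has length at most $K^d$. By Hoeffding's inequality, a sum of at most $K^{6d}$ of these variables exceeds $K^{4d+1}$ with probability at most $e^{-2K^2}$. So with probability $1-o(1)$,
$$\sum_{j\in I}Y_{s,j}\le K^{4d+1}\quad\text{for all }s\text{ and all intervals }I\subset[-T,T]\text{ with }|I|\le K^{6d}.\tag{7}$$
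Assume (7) and the conclusion of Lemma 1 with $D=6d$. The rest of the argument is deterministic.

Take any segment of $n=\lfloor K^{6d}\rfloor-1$ consecutive steps of a walk, and let $\bar L$ be its total mean loss. Let $I_s$ be the interval of values taken by coordinate $s$, including its initial value. Define clusters and levels within these intervals. We split the steps into three types.

*Type A: revisits, and steps to cells with a coordinate that is not good.* Each has mean loss above $\tau$, so their number $n_A$ is at most $\bar L/\tau$.

For each $s$ and each non-initial $j\in I_s$, consider the first step of the segment at which coordinate $s$ equals $j$. This step moves along axis $s$, so different pairs $(s,j)$ give different steps. If $x_{s,j}>\tau$, the step has type A. Hence
$$\sum_{t\in A}\ell_t\ge\sum_s\sum_{j\in I_s}x_{s,j}\mathbf 1[x_{s,j}>\tau]-d.\tag{8}$$

*Type B: other steps for which, for some $r\le d-1$, fewer than $r$ coordinates have level at most $r$.* Call a product of $r$-clusters, one on each axis, an *$r$-box*. The $r$-box containing such a step has at most $r-1$ large factors. By Lemma 1 each large factor has at most $K$ elements, so the box has at most $w^dK^{r-1}$ cells.

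To move between different $r$-boxes, some coordinate must pass through every index of a gap exceeding $\rho_r$. This costs mean loss above $\rho_r$. The segment therefore visits at most $1+\bar L/\rho_r$ different $r$-boxes. Type B steps visit distinct cells, so their number satisfies
$$n_B\le\sum_{r<d}w^dK^{r-1}(1+\bar L/\rho_r)\le dw^d(K^d+\bar L/\tau).\tag{9}$$

*Type C: all remaining steps.* Order the axes by the levels of the cell's coordinates. The $r$-th axis $\sigma(r)$ then has level at most $r$, for every $r$. Assign the step to the axis $s=\sigma(d)$.

The other $d-1$ coordinates form a tuple whose product of weights is at least $\prod_{r<d}b_{\sigma(r),r}\ge\kappa^{d-1}/N_s$. Summed over all tuples of indices with levels below $d$, the products of weights total
$$\prod_{s'\ne s}W_{s'}(I_{s'})\le((1+\eta)\kappa)^{d-1}.$$
So at most $N_s'$ different tuples occur among the steps assigned to $s$. Since these steps visit distinct cells, (7) and (8) give
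$$\sum_{t\in C}(\lambda'-\ell_t)\le\sum_sN_s'\sum_{j\in I_s}(\lambda'-x_{s,j})_+\le\sum_{t\in A}\ell_t+O(K^{4d+1}).\tag{10}$$

Combining the bound on $n_A$ with (9), (10) and $\lambda/\tau\to0$, we obtain
$$\lambda'n=\lambda'(n_A+n_B)+\sum_{t\in C}\ell_t+\sum_{t\in C}(\lambda'-\ell_t)\le(1+o(1))\bar L+O(K^{4d+1}).$$
The last term is $o(\lambda n)$. Summing over $\lfloor T/n\rfloor$ disjoint segments proves the lemma. ∎

**Lemma 3.** *For fixed $\eta\in(0,1/4)$ and large $T$, Survey-and-Sweep satisfies*
$$EL_t\le(1+O(\eta))\lambda_T\,t+T^{1-\eta/2}\qquad\text{for all }t\le T.$$
*The implied constant depends only on $d$ and the priors.*

*Proof.* We first check three events, each of probability $1-O(1/T)$.

*The estimates are accurate.* Given the parameters, $\bar R_{s,i}$ has mean $p_{s,i}\prod_{s'\ne s}\bar p_{s'}$, where $\bar p_{s'}$ is the average of $p_{s',j}$ over $j\in[-n_0,-1]$. Apply Hoeffding's inequality with deviation $\sqrt{2K/n_0}$ to all these averages. It gives $|\hat x_{s,i}-x_{s,i}|=O(\sqrt{K/n_0})\le K^{-d}=o(\lambda)$ for all $s$ and all $i\in[1,M]$. Thus every index with deficit at most $\eta\lambda$ is eligible for a comb, and every selected index has deficit at most $3\eta\lambda$.

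*There are enough combs.* We have
$$K^{-b_{r,r}-\eta-o(1)}\le g_rF_r(\eta\lambda)\le K^{-b_{r,r}+o(1)}.$$
So a slot contains an index with deficit at most $\eta\lambda$ with probability at least $g_rF_r(\eta\lambda)/2\ge K^{-b_{r,r}-2\eta}$. All slots of a block do so with probability at least $T^{-1+3\eta}$. There are $T^{1-\eta-o(1)}$ independent blocks. The number of successes is binomial with mean at least $T^{2\eta-o(1)}$, and by Chernoff's bound it exceeds $\lceil T^\eta\rceil$.

*The layers are typical.* Apply Hoeffding's inequality and (4) with the thresholds $\lambda\pm K^{-d}$. Since $M$ is a power of $T$, this gives
$$|J|\ge(1-o(1))c_d\lambda^\beta M,\qquad \sum_{j\in J}x_{d,j}\le(1+o(1))\frac{\beta c_d\lambda^{1+\beta}}{1+\beta}M,\qquad\sum_{j=1}^Mx_{d,j}\le(1+o(1))m_dM.$$

Now assume all three events. In each pass, *mark* the cross-section points traversed in the layers of $J$ and the single cell crossed in each other layer. A pass has $n_1=M+(N-1)|J|\ge\max(M,N|J|)$ marked cells. In particular, the passes together last at least $T$ steps.

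By (3), $m_d=N_dc_d\lambda^{1+\beta}/(1+\beta)$, and the choice of $k_r$ gives $N_d\le(1+O(\eta))N$. Summing over the marked cells of one pass,
$$\begin{aligned}\sum(1-\mu_z)&\le\sum_{j=1}^Mx_{d,j}+N\sum_{j\in J}x_{d,j}+3d\eta\lambda n_1\\&\le(1+o(1))N_dc_d\lambda^{1+\beta}M+3d\eta\lambda n_1\le(1+O(\eta))\lambda n_1.\end{aligned}$$

One traversal of a cross-section makes at most $N/\prod_{u<r}k_u$ moves between comb elements on axis $r$. Each such move takes at most $2g_r-2\le2K^{r-1-a-\eta}$ unmarked steps. A traversal therefore has at most $NK^{-a-\eta+o(1)}=o(\lambda N)$ unmarked steps, and a pass has $o(\lambda n_1)$. The survey, all transfers between passes and one unfinished pass take $MK^{O(1)}$ steps in total.

The marked cells are distinct and lie in $[1,M]^d$. The route depends only on surveyed cells, which lie outside this box. Given the parameters and the survey, the expected reward by time $t$ is thus at least the sum of $\mu_z$ over the marked cells reached by then. Adding the bounds above, and $O(1)$ for the failure of the three events, proves the lemma. ∎

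*Proof of Theorem 1.* Lemma 2 bounds $\Lambda_T^{\rm latent}$ from below, and Lemma 3 bounds $\Lambda_T^{\rm Bayes}$ from above. Since $\Lambda_T^{\rm latent}\le\Lambda_T^{\rm Bayes}$, letting $\eta\downarrow0$ gives the finite-horizon claim.

For any policy, summation by parts gives
$$1-(1-\gamma)E\sum_t\gamma^{t-1}r_t=\sum_t(1-\gamma)^2t\gamma^{t-1}\,\frac{EL_t}{t}.\tag{11}$$
The weights $(1-\gamma)^2t\gamma^{t-1}$ sum to $1$, and their tail beyond $T$ is $\gamma^T(1+T/H)$. They put mass $1-o(1)$ on $[H/\log H,\,H\log H]$, where $\lambda_t\sim\lambda_H$ uniformly. This gives the discounted lower bound.

For the upper bound take $T=\lceil2dH\log\log H\rceil$. The tail is then $O((\log H)^{-2d}\log\log H)=o(\lambda_H)$. By Lemma 3, the other terms of (11) sum to at most $(1+O(\eta))\lambda_T+T^{1-\eta/2}/H$. Here $\lambda_T\sim\lambda_H$ and the second term is $o(\lambda_H)$. ∎

Lemma 2 makes no assumption about the shape of the walk. Inequality (8) is why mixing directions cannot help: progress along different axes is paid for by different steps.

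## Proof of Theorem 2

The full agent can use several adjacent layers to step around empty cells. We use the following form of planar duality [15, Chapter 5]. In a finite rectangle of full and empty sites, either a nearest-neighbour path of full sites joins the left and right sides, or a path of empty sites, with diagonal steps allowed, joins the top and bottom.

**Constants.** Let axis $d$ have $\beta_d=\beta$. By (1), we can fix $\zeta\in(0,1/32]$ such that
$$P(\zeta^{h+1}<x_d\le\zeta^h)\ge\tfrac12c_d\zeta^{h\beta}\qquad\text{for all integers }h\ge1.$$
Fix an integer $Q$ so large that $Qc_d\ge4\cdot16^\beta$ and that $\omega=16\zeta^Q$ satisfies $2\omega^\beta<1$. Define $\beta'\in(0,\beta)$ by $\omega^{\beta'}=2\omega^\beta$, and put $a''=(d-1)/(1+\beta')>a$. Let $l$ be the least integer with $\omega^l\le K^{-a''}$, so that $l=O(\log K)$.

**Slabs.** Cut the positive layers into slabs of $l$ consecutive layers. Call a slab *fine* if there are positive integers $h_1,\dots,h_l$ with sum $Ql$ such that its $j$-th layer has deficit in $(\zeta^{h_j+1},\zeta^{h_j}]$. There are $\binom{Ql-1}{l-1}\ge Q^{l-1}$ choices of these integers, and they give disjoint events. Slabs are therefore independently fine with probability
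$$f\ge Q^{l-1}(c_d/2)^l(\omega/16)^{\beta l}\ge Q^{-1}\omega^{\beta'l}.$$

**The tube.** Put $\epsilon=\zeta^{Ql}/d\ge K^{-O(1)}$. For a small constant $\delta>0$, the integer $k=\lfloor\delta\kappa\rfloor$ satisfies $F_r(\epsilon)^k\ge T^{-1/4}$ for all $r<d$. With probability $1-O(1/T)$, each such axis has $k$ consecutive indices in $[1,\sqrt T]$ with deficits at most $\epsilon$. The snake order of their product is a lattice path with $N=k^{d-1}$ cells. The product of this path with a slab is an embedded $N\times l$ rectangle.

**Crossings.** Condition on the parameters and consider a fine slab. Its cells in the $j$-th layer are empty with probability at most $2\zeta^{h_j}\le1/16$, independently. From a given top cell there are at most $8^{l+e}$ self-avoiding paths to the bottom with $l+e$ cells, allowing diagonal steps. Each meets every layer. The probability that one of them is entirely empty is therefore at most
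$$\sum_{e\ge0}8^{l+e}\,2^l\zeta^{Ql}\,16^{-e}=2\omega^l.$$
Treat as full every top cell that starts such an empty path. No empty top-to-bottom path remains. By duality there is a self-avoiding left-to-right crossing whose empty cells are among those top cells. It has at least $N$ cells, and in expectation at most $2N\omega^l$ of them are empty.

**The walk.** The agent walks to the tube and then proceeds along one of its two sides. At each fine slab it changes sides along a crossing. This takes at most $2l$ other steps per slab. After $\lceil T/N\rceil$ fine slabs it has made at least $T$ steps, and the expected number of slabs used is $\lceil T/N\rceil/f$. Hence
$$EL_T\le O(\sqrt T)+\lceil T/N\rceil\left(2l/f+2N\omega^l\right)\le TK^{-a''+o(1)}.$$
The last step uses $N=K^{d-1-o(1)}$ and $a''\beta'-(d-1)=-a''$.

Any $a'\in(a,a'')$ now gives the finite-horizon claim. For the discounted claim, use (11) with the same $T$ as in Theorem 1 and the bound $L_t\le L_T$ for $t\le T$. The statement about regret then follows from Theorem 1. ∎

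## Proof of Theorem 3

Fix $\theta>0$ with $\theta^{1+\beta}m_2<1$, or any $\theta>0$ if $\beta_2>\beta$. Put $\lambda'=\theta\lambda$. By (5) and the sentence following it, there is $\eta>0$ such that $k=(1+2\eta)N_2$ satisfies
$$k\,E(\lambda'-x_2)_+\le1-\eta\tag{12}$$
for large $T$. It suffices to prove that $EL_T\ge(1-o(1))\lambda'T$ along any subsequence on which $EL_T=O(\lambda T)$. Write $y_j=x_{2,j}$ and $\bar L=\sum_{t\le T}\ell_t$.

**Almost all steps use at most $k$ columns.** Since $\rho_1=\tau$, clusters in the plane are runs of consecutive good indices. Take $w$ large enough for Lemma 1 and such that $wa\beta_2>D$. Call a maximal run of good indices in $\mathbb Z$ *long* if it has at least $w$ elements, and *short* otherwise.

We may take the most visited corridor to lie in $[-T,T]$. Let $S$ be the set of its columns that lie in long runs. By Lemma 1, with probability $1-o(1)$,
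$$|S|\le(1+\eta)N_2+2w\le k.$$
The term $2w$ covers runs cut by the corridor's edges. If $|S|>k$, redefine $S$ to be empty.

For $j\ne0$, let $h_j$ be the number of distinct cells visited in $S\times\{j\}$ if row $j$ is good, and $0$ otherwise. Outside the exceptional event, each step not counted by $\sum_jh_j$ belongs to one of the following classes.

- *Steps outside the corridor.* Their expected number is $o(T)$ by assumption.
- *Revisits, and steps with a coordinate that is not good.* There are at most $\bar L/\tau$.
- *First visits to products of two short runs.* There are at most $w^2(1+\bar L/\tau)$, by the argument for (9).
- *First visits within the corridor to row $0$ or to rows in long runs.* Their expected number is at most $K^D\left(1+(2T+1)wF_2(\tau)^w\right)=o(T)$.

Since $E\bar L/\tau=o(T)$, we conclude that
$$E\sum_jh_j=(1-o(1))T.\tag{13}$$

**Testing a row costs one failure.** Generate the grid by declaring $(i,j)$ full when $U_{ij}=U'_{ij}=1$. Here $U_{ij}$ and $U'_{ij}$ are conditionally independent Bernoulli variables with means $p_{1,i}$ and $p_{2,j}$.

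For $j\ne0$, define the *modified run* by setting $U'_{ij}=1$ for all $i$, keeping all other randomness fixed. It is independent of $y_j$ and of the original variables $U'_{ij}$ in row $j$. The real run follows the same route up to and including its first visit to a cell of row $j$ with $U'_{ij}=0$.

Put $v=\lceil\log K\rceil$. Let $e_j$ and $f_j$ be the probabilities that the modified run visits at least one, and at least $v$, distinct cells of row $j$ within $T$ steps. Let $\nu_j$ be the number of distinct cells of that row visited by the real run. The coupling gives
$$P(\nu_j\ge1\mid y_j)=e_j,\qquad P(\nu_j\ge v\mid y_j)\le f_j+vy_je_j.$$
Since $h_j\le v\mathbf 1[\nu_j\ge1]+k\mathbf 1[\nu_j\ge v]$, inequality (12) yields
$$E[h_j(\lambda'-y_j)_+]\le(1-\eta)f_j+2v\lambda'e_j.\tag{14}$$

Suppose that the modified run visits $v$ cells of row $j$, and that one of these has $U'_{ij}=0$ in the original grid. The real run then visits the first such cell and loses $1$. So the expected loss in row $j$, on the event that the row is not good, is at least
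$$f_j\,E\left[(1-(1-y_j)^v)\mathbf 1[y_j>\tau]\right]\ge(1-\eta)f_j.\tag{15}$$
The inequality holds for large $T$ because $v\to\infty$, $\tau\to0$ and $P(y_j=0)=0$.

Finally, the expected loss in good rows is at least $E\sum_jh_jy_j$. The first entry into row $j$ contributes expected loss at least $m_2e_j$, so $\sum_je_j\le EL_T/m_2$. Combining these facts with (13)–(15),
$$(1-o(1))\lambda'T\le E\sum_jh_jy_j+E\sum_jh_j(\lambda'-y_j)_+\le\left(1+\frac{2v\lambda'}{m_2}\right)EL_T.$$
Since $v\lambda'\to0$, this proves the theorem. ∎
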